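# Separating Position from Rank in Nonequispaced Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sample with design points $t_i=H^{-1}(i/n)$, a function that is smooth in the position $t_i$ need not be smooth in the rank $i/n$. Cai and Brown treated this mismatch as an obstacle to wavelet shrinkage. We ask whether it can be used to separate a piecewise $\alpha$-Hölder signal $f(t_i)$ from an unknown $\beta$-Hölder drift $g(i/n)$, with $g(0)=0$, when only their sum is observed in Gaussian noise. For equispaced samples this is impossible.

Let $H$ be continuous with Lipschitz inverse. For a fixed number of jumps, uniformly consistent separation is possible exactly when $H$ is $\alpha$-Hölder on no interval and $H^{-1}$ is $\beta$-Hölder on no interval. If $H$ is uniformly rough of noninteger order $s$, with $1<s<\min(\alpha,\beta)$, the minimax squared $L_2$ risk has order $n^{-1+s/\min(\alpha,\beta)}$. For these designs we also find the rate, within logarithmic factors, when there are $n^\gamma$ jumps and $\gamma<1/(1+2\alpha)$. Finally, for signals without jumps, we determine the best rate over all ordered designs, ties being allowed. It equals the drift-free rate if and only if $\beta\ge 2\alpha+1$.

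## 1. Introduction

Consider the observations
$$y_i=f(t_i)+g(i/n)+\varepsilon z_i,\qquad i=1,\dots,n, \tag{1.1}$$
where $n=2^J$, the points $0\le t_1\le\dots\le t_n=1$ and the noise level $\varepsilon>0$ are known, and the $z_i$ are independent $N(0,1)$ variables. Both $f$ and $g$ are unknown, and we fix the additive constant by $g(0)=0$. The aim is to estimate $f$ under the risk $E\|\hat f-f\|_2^2$. We call $g$ the drift, since it arises when an instrument changes slowly while sweeping once through the design points.

Cai and Brown [4] studied the case $g=0$, with $t_i=H^{-1}(i/n)$ and $H^{-1}$ Lipschitz. Their wavelet estimator is nearly minimax over piecewise Hölder classes with polynomially many jumps. In their Section 5.4 they explain why such a sample should not be handled as if it were equispaced: when $H$ is rough, a smooth function of position looks rough as a function of rank. The warped wavelets of Kerkyacharian and Picard [12] are suited to the opposite assumption, smoothness in rank.

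This suggests a question. If the two kinds of smoothness differ so much, can a single sample separate a component of one kind from a component of the other?

Model (1.1) is additive, but each covariate determines the other, an extreme form of the concurvity discussed in [3]. The usual results on recovering additive components assume a joint density bounded below or an incoherence condition; see Stone [17], van de Geer and Muro [20] and, recently, Ferrere, Gamboa and Loubes [9]. Neither assumption holds here.

The idea that roughness can identify an effect is known. It underlies the regression kink design [6] and much work on spatial confounding [1, 16]. The closest results we know are those of Datta and Stein [8], who give necessary conditions and sufficient conditions for consistent estimation of a slope between Gaussian fields, and Huang [11], who obtains a minimax rate for a slope in a spectral model. Those problems correspond to taking one component of (1.1) to be linear. Here both components are nonparametric and one has many unknown jumps. Run orders that protect against trends go back at least to Cox [7], and Tack and Vandebroek [18] construct them algorithmically for nonparametric trends. We know of no earlier minimax theory for (1.1).

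We obtain the following results.

1. For continuous $H$ with Lipschitz inverse and a fixed number of jumps, we characterize the designs that permit consistent separation.
2. For uniformly rough $H$, we find the minimax rate, within logarithmic factors, throughout the range of jump counts allowed in [4]. The rate has up to three regimes, and the bounds match up to constants when the number of jumps is fixed.
3. For signals without jumps, we find the best rate over all ordered designs with ties allowed. A drift can be removed at no cost in rate exactly when $\beta\ge2\alpha+1$.
4. For some uniformly rough designs and smoothness parameters, adapting between "drift without jumps" and "jumps without drift" costs a power of $n$.

Section 2 introduces the function classes and designs. Section 3 treats identifiability and describes the procedures, and Section 4 states the optimality results. Section 5 contains comments, and the proofs are in Section 6.

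## 2. Function classes and rough designs

For $\alpha>0$ and $j=\lceil\alpha\rceil-1$, put
$$[f]_\alpha=\sup_{x\ne y}\frac{|f^{(j)}(x)-f^{(j)}(y)|}{|x-y|^{\alpha-j}}.$$
A function is $\alpha$-Hölder on an interval if this quantity is finite there. All intervals have positive length.

**Definition 1.** The class $\Lambda^\alpha(M,B,m)$ consists of the functions with $|f|\le B$ for which at most $m$ break points divide $[0,1]$ into intervals on each of which $[f]_\alpha\le M$ and, if $\alpha>1$, also $|f'|\le B$.

This is the class of [4]. We attach each break point to the interval on its left, a convention that has no effect on the risk bounds. Let
$$\mathcal F_m=\{(f,g): f\in\Lambda^\alpha(M,B,m),\ g\in\Lambda^\beta(M,B,0),\ g(0)=0\},$$
and for a given design let
$$R_n(m)=\inf_{\hat f}\sup_{(f,g)\in\mathcal F_m}E\|\hat f-f\|_2^2 .$$

We write $u_i=i/n$, $t_0=0$ and $a=\min(\alpha,\beta)$. The Euclidean norm is $\|\cdot\|$. Positive constants $c,C$ may depend on the fixed parameters, but not on $n$, $m$, $f$ or $g$. All bounds are for sufficiently large $n$.

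Except in Section 3.3 and Theorem 3, we make the following assumption.

**(D)** $t_i=G(u_i)$, where $G=H^{-1}$ is a fixed increasing homeomorphism of $[0,1]$ with Lipschitz constant $h$.

The mean of $y_i$ is then $F(u_i)$, where $F=f\circ G+g$. We also write $F$ for the vector of these means.

Let $S(y)$ be the soft-thresholded estimator of [4], built from a wavelet of regularity greater than $\alpha$. Theorem 3 of [4] states that, when $g=0$ and $m\le n^\gamma$ with $\gamma<1/(1+2\alpha)$,
$$\sup_{f\in\Lambda^\alpha(M,B,m)}E\|S(y)-f\|_2^2\le C(\log n/n)^{2\alpha/(1+2\alpha)}. \tag{2.1}$$
The estimator forms the orthonormal expansion $n^{-1/2}\sum y_i\phi_{Ji}$, composes it with $H$, projects, and applies soft thresholding at nonrandom levels. Composition with $H$ has norm at most $\sqrt h$ on $L_2$, and the last two steps are contractions. Hence
$$\|S(x)-S(x')\|_2^2\le hn^{-1}\|x-x'\|^2. \tag{2.2}$$

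**Definition 2.** Let $s>1$ be a noninteger and $k=\lfloor s\rfloor$. A function $H$ satisfying (D) is *uniformly rough of order $s$*, or *$s$-rough*, if $H\in C^k$ and, for some $c_0,C_0>0$ and every interval $T\subset[0,1]$,
$$c_0|T|^{s-k}\le \sup_T H^{(k)}-\inf_T H^{(k)}\le C_0|T|^{s-k}. \tag{2.3}$$

For such a design $1/h\le H'\le C$, and both $H$ and $G$ are $s$-Hölder. An example with $1<s<2$ is the Weierstrass density
$$H'(t)=1+\eta\sum_{j\ge0}Q^{-j(s-1)}\cos(2\pi Q^jt),$$
with $Q$ a large integer and $\eta>0$ small. On an interval of length $Q^{-j}$, the $j$th summand oscillates by $2Q^{-j(s-1)}$ and all the others together by at most half as much. Taking $\eta$ small makes every gap as close to $1/n$ in ratio as we please.

A *block* is an interval $((j-1)\ell,j\ell]\subset(0,1]$ whose length $\ell\ge1/n$ is a power of $1/2$. Let $\mathcal P$ be the polynomials of degree less than $\max(\alpha,\beta)$.

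**Lemma 1.** *Let $H$ be $s$-rough. There is a constant $C_1$ such that, for every block $I$ of length $\ell\ge C_1/n$ and all $p,q\in\mathcal P$,*
$$\sup_I|q'|\le C\sigma(\ell)\Big(\sum_{u_i\in I}\{p(t_i)+q(u_i)\}^2\Big)^{1/2},\qquad \sigma(\ell)=n^{-1/2}\ell^{-s-1/2}.$$

Thus a polynomial in position cannot cancel a nonconstant polynomial in rank. Definition 2 and Lemma 1 are analogous to the Hölder roughness condition and deterministic Norris lemma of Hairer and Pillai [10]. We also use a standard smoothing fact.

**Lemma 2.** *Let $1\le s\le s'$, let $\varphi$ be $s$-Hölder on $[0,1]$, and let $0<\ell\le1$. There is a smooth $\varphi_\ell$ with $\varphi_\ell(0)=\varphi(0)$ and*
$$\|\varphi-\varphi_\ell\|_\infty\le C\ell^s,\qquad \|\varphi'-\varphi_\ell'\|_\infty\le C\ell^{s-1},\qquad [\varphi_\ell]_{s'}\le C\ell^{s-s'}.$$
*The constant depends only on $s$, $s'$ and a bound for $[\varphi]_s$.*

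To obtain $\varphi_\ell$, extend $\varphi$ by its Taylor polynomials at the endpoints. Convolve at scale $\ell$ with a smooth compactly supported kernel that reproduces polynomials of degree less than $s$, and add a constant.

## 3. The separation procedure

### 3.1. Identifiability

We first settle when separation is possible at all.

**Theorem 1.** *Assume (D), and fix $\alpha,\beta>0$ and $m\ge0$. If $H$ is $\alpha$-Hölder on no interval and $H^{-1}$ is $\beta$-Hölder on no interval, then $R_n(m)\to0$. Otherwise $R_n(m)$ is bounded away from zero.*

In particular, an $s$-rough design does not permit separation when $s\ge a$.

### 3.2. The estimator

Let $H$ be $s$-rough with $s<a$. For $x\in\mathbb R^n$ and a block $I$, let $\Pi_Ix$ be the least squares fit to $(x_i)_{u_i\in I}$ of the form $p(t_i)+q(u_i)$, with $p,q\in\mathcal P$. If $|I|\ge C_1/n$, Lemma 1 shows that the fit determines $q'$. This derivative, denoted $q'_{I,x}$, is linear in $x$ and satisfies
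$$\sup_I|q'_{I,x}|\le C\sigma(|I|)\,\|\Pi_Ix\|. \tag{3.1}$$
Define
$$L_\ell x(u)=\sum_{|I|=\ell}\int_{I\cap[0,u]}q'_{I,x}(v)\,dv,\qquad \|x\|_*=\max_I\|\Pi_Ix\|,$$
where the maximum is over blocks of all lengths. Let $\ell$ be the largest dyadic length not exceeding
$$\max\{n^{-1/(2a)},\ (m^2\log n/n)^{1/(2a-1)}\}.$$

The estimator is computed in three steps.

1. Choose $(\tilde f,\tilde g)\in\mathcal F_m$ whose mean vector $\tilde F$ minimizes $\|y-\tilde F\|_*$ to within $1$.
2. Estimate the drift by $\hat g=\tilde g+L_\ell(y-\tilde F)$.
3. Put $\hat f_n=S\big((y_i-\hat g(u_i))_{i\le n}\big)$.

Step 1 is a multiresolution fit in the manner of Nemirovski [15]. It can be made measurable by searching a countable family with dense mean vectors. When $m=0$ it may be replaced by $\tilde f=\tilde g=0$.

### 3.3. Stop-and-go designs

If we may choose the design, we can observe the drift directly by standing still. Fix $\eta\in(0,1]$ and integers $K,b$, and put $N=Kb$. Starting at $t=0$, run $K$ cycles. Each cycle takes $\lceil\eta b\rceil$ observations at the current site, followed by $b$ observations that each advance by $1/N$. Any remaining observations are placed at $t=1$.

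In each cycle, fit a polynomial in $u$ of degree $\lceil\beta\rceil-1$ to the stationary observations. Use its increments as the increments of $\hat g$ throughout that cycle, starting from $\hat g(0)=0$. Subtract $\hat g$ from the $N$ moving observations. Then fit polynomials of degree $\lceil\alpha\rceil-1$ to them on $\lceil N^{1/(2\alpha+1)}\rceil$ equal intervals.

## 4. Optimality results

### 4.1. A given rough design

For $x>0$ define
$$\rho_n(x)=n^{-(a-s)/a}+\Big(\frac{m^2x}{n}\Big)^{2(a-s)/(2a-1)}+\Big(\frac{m^{2s+1}x}{n}\Big)^{2\beta/(2\beta+2s-1)} .$$

**Theorem 2.** *Let $H$ be $s$-rough with $1<s<a=\min(\alpha,\beta)$, and fix $0<\gamma<1/(1+2\alpha)$. Uniformly over $0\le m\le n^\gamma$,*
$$c\,\rho_n(1/\log n)\le R_n(m)\le\sup_{\mathcal F_m}E\|\hat f_n-f\|_2^2\le C\rho_n(\log n).$$
*In particular, $R_n(m)\asymp n^{-1+s/a}$ if $m$ is fixed or $\gamma$ is sufficiently small.*

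Each of the three terms can dominate. For $\alpha=\beta=2$, $s=3/2$ and $m=\lfloor n^\gamma\rfloor$, the rates are as follows, up to logarithmic factors.

| Range of $\gamma$ | Minimax rate |
|---|---|
| $0\le\gamma\le1/8$ | $n^{-1/4}$ |
| $1/8\le\gamma\le1/6$ | $n^{-(1-2\gamma)/3}$ |
| $1/6\le\gamma<1/5$ | $n^{-2(1-4\gamma)/3}$ |

Without drift, (2.1) shows that none of these jump counts changes the exponent.

### 4.2. The best ordered design

We now drop (D). An *ordered design* is any nonrandom sequence $0\le t_1\le\dots\le t_n=1$.

**Theorem 3.** *Let $m=0$ and $\alpha,\beta>0$.*

*(i) The infimum of $R_n(0)$ over all ordered designs has exact order $n^{-\kappa}$, where*
$$\kappa=\begin{cases}\dfrac{2\alpha\beta}{2\alpha\beta+\alpha+\beta},&\beta\le1,\\[2ex] \dfrac{4\alpha\beta}{4\alpha\beta+2\alpha+\beta+1},&1\le\beta\le2\alpha+1,\\[2ex] \dfrac{2\alpha}{2\alpha+1},&\beta\ge2\alpha+1.\end{cases}$$

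*(ii) Let $\beta\ge1$ and $h>1$. The infimum over ordered designs with all gaps $t_i-t_{i-1}\le h/n$ has exact order*
$$n^{-2\alpha/(2\alpha+1)}+n^{-(\beta-1)/\beta}.$$

*(iii) Let $\alpha\ge1$ and $h\ge1$. Every ordered design with all gaps at least $1/(hn)$ has $R_n(0)\ge cn^{-(\alpha-1)/\alpha}$. This remains true if the drift is known to be linear.*

*The rates in (i) and (ii) are attained by stop-and-go designs.*

The restriction in (ii) is the finite-sample form of the Lipschitz condition in [4]. With or without it, the drift-free rate is attainable exactly when $\beta\ge2\alpha+1$. Part (iii) shows that, for $\alpha\ge1$, attaining it requires some gaps much smaller than $1/n$.

### 4.3. A limit to adaptivity

The estimator of [4] needs no knowledge of $\alpha$ or $m$. Once a drift is possible, some forms of adaptation fail.

**Theorem 4.** *Let $H$ be $s$-rough with $1<s<\alpha\le\beta$, and let $1\le m\le n^\gamma$ with $\gamma<1/(1+2\alpha)$. Every estimator has maximal risk at least*
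$$c\,(m^{2s}/n)^{2\beta/(2\beta+2s-1)}$$
*on one of the classes $\mathcal F_0$ and $\Lambda^\alpha(M,B,m)\times\{0\}$.*

For example, take $\alpha=\beta=4$, $s=3/2$ and $m=\lfloor n^{1/10}\rfloor$. The two classes separately permit risks of order $n^{-5/8}$ and $(\log n/n)^{8/9}$. Every estimator nevertheless has risk at least $cn^{-0.56}$ on one of them.

## 5. Discussion

### 5.1. Why jumps matter

The drift is recovered by adding up local increments, so a local error is carried to all later positions. The second term of $\rho_n$ comes from small jumps spread over the whole interval, which conceal a global drift. The third comes from jumps concentrated in one short interval, which conceal a rapid change in the level of the drift.

### 5.2. Scope of the results

The estimator of Section 3.2 uses the parameters of the class. For $m=0$ it requires only blockwise least squares followed by the procedure of [4]. For $m>0$ we make no claim that Step 1 can be computed efficiently. We have not closed the logarithmic gap in the second and third regimes of Theorem 2, and Theorem 3 does not address the best design when jumps are present.

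## 6. Proofs

We use the polynomial inequalities of Markov, Bernstein and Remez [2], together with Assouad's lemma and the two-point bound [19]. The two-point bound is used in this form: if pairs $(f,g)$ and $(f^*,g^*)$ have mean vectors at Euclidean distance at most $C$, then every estimator has risk at least $c\|f-f^*\|_2^2$ at one of them.

Throughout, $\Phi$ is a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. In the lower bounds, $c_*$ is a sufficiently small fixed constant, and constants multiplying it do not depend on it.

**Proof of Lemma 1.** We first show that, for every interval $T'$,
$$\inf_{\deg P\le k}\ \sup_{T'}|H-P|\ge c|T'|^s. \tag{6.1}$$
Suppose that $|H-P|\le e$ on $T'$, and let $0<\tau\le1/k$. For $x\in T'$, take a $k$th difference with step $\tau|T'|$ on a subinterval containing $x$. The mean value theorem and (2.3) give
$$|H^{(k)}(x)-P^{(k)}|\le2^ke(\tau|T'|)^{-k}+C_0(k\tau|T'|)^{s-k}.$$
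Here $P^{(k)}$ is constant. Fixing $\tau$ small and applying the lower bound in (2.3) proves (6.1).

We may assume that $\max_{\bar I}|q'|=1$, attained at $u_*=H(t_*)$. Let $T=G(\bar I)$, so that $|T|\asymp\ell$. Let $P$ be the Taylor polynomial of $H$ of degree $k$ at $t_*$. On $T$, both $H$ and $P$ stay within $C\ell$ of $u_*$. In that neighborhood $|q'|\le C$ and $|q''|\le C/\ell$. Write
$$V=p+q\circ H=\pi+\Delta,\qquad \pi=p+q\circ P,\qquad \Delta=q\circ H-q\circ P.$$
Since $|H-P|\le C|t-t_*|^s$ and $|H'-P'|\le C|t-t_*|^{s-1}$, we have on $T$
$$|\Delta|\le C\ell^s,\qquad|\Delta'|\le C\ell^{s-1},\qquad|\Delta-q'(u_*)(H-P)|\le C\ell^{-1}|t-t_*|^{s+1}. \tag{6.2}$$

Put $\eta=\ell^{-s}\max_T|V|$. The polynomial $\pi$ has bounded degree, and $|\pi|\le(\eta+C)\ell^s$ on $T$. Markov's inequality gives $|\pi^{(j)}|\le C(1+\eta)\ell^{s-j}$ there.

Let $T'\subset T$ contain $t_*$ and have length $\lambda\ell$. In the identity $\Delta=V-\pi$, replace $\pi$ by its Taylor polynomial of degree $k$ at $t_*$. By (6.2) and $|q'(u_*)|=1$, the left side of (6.1) is at most
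$$\ell^s\{\eta+C(1+\eta)\lambda^{k+1}+C\lambda^{s+1}\}.$$
It is also at least $c\lambda^s\ell^s$. Because $s<k+1$, a small fixed $\lambda$ forces $\eta\ge c$.

It follows that $|V'|\le C\eta\ell^{s-1}$ on $T$. Thus $|V|\ge\eta\ell^s/2$ on a subinterval of length $c\ell$. If $n\ell\ge C_1$, this subinterval contains at least $cn\ell$ points $t_i$ with $u_i\in I$. Therefore $\sum_{u_i\in I}V(t_i)^2\ge cn\ell^{2s+1}$. □

**Proof of Theorem 1.** Suppose that $H$ is $\alpha$-Hölder on $T$. Take a small nonzero smooth $g$ supported in the interior of $H(T)$, and put $f=-g\circ H$. Then $(f,g)\in\mathcal F_0$ gives the same observations as $(0,0)$. If $G$ is $\beta$-Hölder on $I$, take instead a small nonzero smooth $f$ supported in the interior of $G(I)$, and put $g=-f\circ G$. In either case $R_n(m)\ge c$.

Now suppose that neither kind of interval exists. Since $G$ is Lipschitz, $\beta>1$. Let $(f,g)$ be a difference of two members of $\mathcal F_m$, with $f\circ G+g=0$ almost everywhere. By piecewise continuity this identity holds off a finite set.

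If $g\not\equiv0$, there is a compact interval $I$ on which $g'\ne0$ and such that $G(I)$ contains no break point. If $\alpha\le\beta$, then $H=g^{-1}\circ(-f)$ is $\alpha$-Hölder on $G(I)$. If $\alpha>\beta$, then $f$ is continuously differentiable and nonconstant on $G(I)$, so $G=f^{-1}\circ(-g)$ is $\beta$-Hölder on a subinterval of $I$. Both conclusions are excluded. Thus $g=0$, and $f=0$ almost everywhere.

By the Arzelà–Ascoli theorem, every sequence in $\mathcal F_m$ has a subsequence whose break points converge and which converges boundedly, off a finite set, to a member of $\mathcal F_m$. Along it both $f$ and $F=f\circ G+g$ converge in $L_2$. With the uniqueness just proved, this shows that $F\mapsto f$ is uniformly continuous in $L_2$ on the class.

The functions $F$ are uniformly bounded and uniformly piecewise $\min(\alpha,1)$-Hölder, with at most $m$ break points. Averaging the data over blocks of length about $n^{-1/2}$ therefore estimates $F$ consistently in $L_2$, uniformly over the class. Choose a member of $\mathcal F_m$ whose $F$ is closest to this estimate, to within $1/n$. Uniform continuity and $|f|\le B$ show that its first component has maximal risk tending to zero. □

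We next fix notation for Theorem 2. For $m\ge1$ and $x\in\{\log n,1/\log n\}$, put $\mu=m(x/n)^{1/2}$ and define three lengths by
$$\ell_0=n^{-1/(2a)},\qquad \ell_1^{a-s}=\mu\ell_1^{1/2-s},\qquad(m\ell_2)^\beta=\mu\ell_2^{1/2-s}. \tag{6.3}$$
Then
$$\rho_n(x)=\ell_0^{2(a-s)}+\ell_1^{2(a-s)}+(m\ell_2)^{2\beta}.$$
Explicitly,
$$m\ell_1=(m^{2a+1}x/n)^{1/(2a-1)},\qquad m\ell_2=(m^{2s+1}x/n)^{1/(2\beta+2s-1)}.$$
Since $1<s<a\le\alpha$ and $\gamma<1/(1+2\alpha)<1/3$, there is $c>0$ with
$$\ell_j\ge n^{c-1},\qquad m\ell_j\le n^{-c},\qquad j=1,2. \tag{6.4}$$

**Proof of Theorem 2: upper bound.** Take $x=\log n$. Put $f_0=f-\tilde f$, $g_0=g-\tilde g$ and $F_0=F-\tilde F$. Step 1 gives
$$\|F_0\|_*\le Z:=2\varepsilon\|z\|_*+1.$$
There are fewer than $2n$ blocks, and each $\Pi_I$ has bounded rank, so $EZ^2\le C\log n$. We have
$$\hat g-g=\varepsilon L_\ell z+(L_\ell F_0-g_0).$$
Different blocks make independent centered contributions to $L_\ell z(u)$. By (3.1),
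$$\sup_uE\{L_\ell z(u)\}^2\le C\ell^{-1}\{\ell\sigma(\ell)\}^2=Cn^{-1}\ell^{-2s}. \tag{6.5}$$

We bound $L_\ell F_0-g_0$ separately for each realization. Call a block $I$ *bad* if $G(\bar I)$ contains a break point of $f$ or $\tilde f$, and *good* otherwise. There are at most $4m$ bad blocks of each length $v$. Their union $\Omega_v$ satisfies $\Omega_v\subset\Omega_{2v}$.

On a good block $I$ of length $v\ge C_1/n$, Taylor polynomials $p,q\in\mathcal P$ of $f_0,g_0$ satisfy
$$|F_0-p\circ G-q|\le Cv^a,\qquad|g_0'-q'|\le Cv^{\beta-1}.$$
Apply (3.1) to the remainder $F_0-p\circ G-q$, and then to $F_0$ itself. This gives
$$\sup_I|q'_{I,F_0}-g_0'|\le Cv^{a-s},\qquad\sup_I|g_0'|\le C\{v^{a-s}+Z\sigma(v)\}. \tag{6.6}$$
Using (3.1) on the bad blocks, and $g_0(0)=0$, we obtain
$$\|L_\ell F_0-g_0\|_\infty\le C\ell^{a-s}+CZm\ell\sigma(\ell)+\int_{\Omega_\ell}|g_0'|. \tag{6.7}$$
If $m=0$, only the first term is present, and no property of Step 1 has been used.

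For $m\ge1$, let $\ell'$ be the largest dyadic length not exceeding $\min(\ell,\ell_2)$. Each set $\Omega_{2v}\setminus\Omega_v$ consists of at most $8m$ good blocks of length $v$. These sets are disjoint, and $v\sigma(v)$ decreases geometrically as $v$ doubles. Thus (6.6) gives
$$\int_{\Omega_\ell\setminus\Omega_{\ell'}}|g_0'|\le C\ell^{a-s}+CZm\ell'\sigma(\ell'). \tag{6.8}$$

By (6.4), every point lies in an interval $W\subset[0,1]$ of length $8m\ell'$. At least half of $W$ lies outside $\Omega_{\ell'}$. On $W$, the function $g_0'$ is within $C|W|^{\beta-1}$ of a polynomial of bounded degree. By the Remez inequality, the supremum of that polynomial on $W$ is at most a constant times its supremum on $W\setminus\Omega_{\ell'}$. Hence (6.6) yields
$$\|g_0'\|_\infty\le C\{(\ell')^{a-s}+Z\sigma(\ell')+(m\ell')^{\beta-1}\}.$$
Multiply by $|\Omega_{\ell'}|\le4m\ell'$ and combine with (6.5), (6.7) and (6.8). We find
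$$\sup_u\big[E\{\hat g(u)-g(u)\}^2\big]^{1/2}\le C\{\ell^{a-s}+n^{-1/2}\ell^{-s}+\mu(\ell')^{1/2-s}+(m\ell')^\beta\}.$$
Here $\ell\asymp\max(\ell_0,\ell_1)$ and $\ell'\asymp\min(\ell,\ell_2)$. By (6.3), the right side is at most $C\rho_n(\log n)^{1/2}$. For $m=0$ the last two terms are absent, $\ell\asymp\ell_0$, and the same conclusion holds.

Finally, (2.1) and (2.2) give
$$E\|\hat f_n-f\|_2^2\le C(\log n/n)^{2\alpha/(1+2\alpha)}+C\rho_n(\log n).$$
The first term is negligible because $1-s/a<2\alpha/(1+2\alpha)$. □

For the lower bound we show that a few random jumps can conceal a small discrepancy spread over many coefficients. The moment-matching method comes from [14] and [5]. The related problem of a common shift concealed by sparse effects is studied in [13].

**Lemma 3.** *Assume (D). There are constants $c_1,C_2>0$ with the following property. Let $m\ge1$ and $(f_1,g_1)\in\mathcal F_{\lfloor m/2\rfloor}$, with $|f_1|\le B/2$. Suppose that $F_1=f_1\circ G+g_1$ vanishes on $(0,1]$ outside $K\ge m/3$ blocks of length $\ell\ge(\log n)^3/n$. On each of these blocks, suppose that $|F_1|\le b$ and that $F_1$ has Lipschitz constant at most $b/\ell\le1$. If*
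$$Kb\sqrt{n\ell}\le\frac{c_1m}{\sqrt{\log n}}\qquad\text{and}\qquad\|f_1\|_2^2\ge\frac{C_2m\log n}{n}, \tag{6.9}$$
*then $R_n(m)\ge c\|f_1\|_2^2$.*

**Proof.** Choose a dyadic $\ell_*$ with $n\ell_*\asymp(\log n)^2$. For each of the $K$ blocks, take its normalized indicator vector and the discrete Haar vectors supported on its subblocks of lengths $v\in(\ell_*,\ell]$. Call this orthonormal family $(e_\nu)$, and write the orthogonal decomposition
$$F_1=\varepsilon\sum_\nu\theta_\nu e_\nu+\zeta.$$
The Lipschitz bound gives $\|\zeta\|^2\le n\ell_*^2\to0$. A vector with support length $v$ has $|\theta_\nu|\le Cb(v/\ell)\sqrt{nv}$. Consequently
$$\sum_\nu|\theta_\nu|\le CKb\sqrt{n\ell}\le\frac{Cc_1m}{\sqrt{\log n}},\qquad\max_\nu|\theta_\nu|\le1, \tag{6.10}$$
where the second bound uses $K\ge m/3$.

Put $A=\sqrt{\log n}$ and $D=\lceil8\log n\rceil$. For polynomials of degree at most $D$, Bernstein's inequality gives
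$$|P(\theta_\nu)-P(0)|\le2|\theta_\nu|\,(D/A)\max_{[-A,A]}|P|.$$
By the Hahn–Banach and Riesz theorems, the functional $P\mapsto P(\theta_\nu)-P(0)$ is represented by a signed measure $\tau_\nu$ on $[-A,A]$ of total variation at most $2|\theta_\nu|D/A$. Its positive and negative parts have a common mass $\omega_\nu\le|\theta_\nu|D/A$. Independently over $\nu$, take
$$\xi_\nu^0\sim\frac{\delta_0+\tau_\nu^+}{1+\omega_\nu},\qquad\xi_\nu^1\sim\frac{\delta_{\theta_\nu}+\tau_\nu^-}{1+\omega_\nu},$$
where $\delta_\theta$ is the point mass at $\theta$.

These two laws have the same first $D$ moments. Expansion in Hermite polynomials bounds the $L_1$ distance between their convolutions with $N(0,1)$ by
$$\Big(\sum_{j>D}\frac{4A^{2j}}{j!}\Big)^{1/2}\le Cn^{-4}, \tag{6.11}$$
since $A^{2j}/j!\le(e/8)^j\le e^{-j}$ for $j>D$.

Extend $e_\nu$ to a step function $\bar e_\nu$ equal to $e_\nu(i)$ on $(t_{i-1},t_i]$ and continuous at $0$. It has at most three jumps. Consider the two random pairs
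$$\Big(\varepsilon\sum_\nu\xi_\nu^0\bar e_\nu,\ 0\Big),\qquad\Big(f_1+\varepsilon\sum_\nu(\xi_\nu^1-\theta_\nu)\bar e_\nu,\ g_1\Big).$$
Their mean vectors are $\varepsilon\sum\xi^0_\nu e_\nu$ and $\varepsilon\sum\xi^1_\nu e_\nu+\zeta$. There are at most $n$ indices $\nu$. By (6.11) and $\|\zeta\|\to0$, the two marginal laws of the data have total variation distance $o(1)$.

Summing over scales shows that each random step function is bounded by $CA(n\ell_*)^{-1/2}=o(1)$. By (6.10), its expected number of nonzero terms is at most $\sum\omega_\nu\le Cc_1m$. For small $c_1$, it therefore has at most $m/6$ nonzero terms with probability at least $0.9$. On this event the pair belongs to $\mathcal F_m$, and the step function has squared $L_2$ norm at most $Cm\log n/n$. For large $C_2$ this is at most $\|f_1\|_2^2/16$.

Given an estimator $\hat f$, select the second prior when $\|\hat f\|_2>\|f_1\|_2/2$. The two error probabilities sum to at least $1-o(1)$. After restriction to the events above, they still sum to at least $0.8-o(1)$. On those events an error implies $\|\hat f-f\|_2\ge\|f_1\|_2/4$. □

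**Proof of Theorem 2: lower bound.** Take $x=1/\log n$ in (6.3).

*The first term.* For small $\ell$, put $\delta=c_*\ell^{a-s}$. Using Lemma 2 with $s'=a$, define
$$(f_1(t),g_1(u))=\begin{cases}(-\delta H_\ell(t),\ \delta u),&\alpha\le\beta,\\(-\delta t,\ \delta G_\ell(u)),&\beta<\alpha.\end{cases} \tag{6.12}$$
Then $(f_1,g_1)\in\mathcal F_0$, $|f_1|\le B/2$ and $\|f_1\|_2\asymp\delta$. The function $F_1$ is bounded by $b=Cc_*\ell^a$ and has Lipschitz constant at most $b/\ell$. For $\ell=\ell_0$ its mean vector has bounded norm. Comparison with $(0,0)$ gives $R_n(m)\ge c\ell_0^{2(a-s)}$.

*The second term.* Let $m\ge1$. Use (6.12) with a dyadic $\ell\asymp\ell_1$, and take $K=1/\ell\ge m$. By (6.3),
$$Kb\sqrt{n\ell}\le Cc_*\sqrt n\,\mu=\frac{Cc_*m}{\sqrt{\log n}},\qquad\|f_1\|_2^2\asymp\frac{m^2\ell^{1-2s}}{n\log n}. \tag{6.13}$$
Together with (6.4), these relations verify the hypotheses of Lemma 3. Thus $R_n(m)\ge c\ell_1^{2(a-s)}$.

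*The third term.* If $\ell_2>\ell_1$, then (6.3) shows that the third term is smaller than the second. The same holds if $m=1$ and $\ell_2\le\ell_1$. We may therefore assume that $m\ge2$ and $\ell_2\le\ell_1$, which gives
$$\ell_2^{a-s}\le\ell_1^{a-s}\le(m\ell_2)^\beta .$$
Take a dyadic $\ell\asymp\ell_2$, and put $K=\lfloor m/2\rfloor$ and $w=K\ell$. Then $w\to0$ and $\ell^{a-s}\le Cw^\beta$. Let
$$g_1(u)=c_*w^\beta\Phi(u/w). \tag{6.14}$$

For each of the $K$ blocks $I\subset(0,w]$ of length $\ell$, let $P_I$ be the Taylor polynomial of $H$ of degree $k$ at a point of $G(I)$. Put $d=\lceil\alpha\rceil$. On $G(I)$, define $-f_1$ to be the Taylor polynomial of $g_1\circ P_I$ of degree $d-1$ at the same point. Set $f_1=-c_*w^\beta$ on $(G(w),1]$, and define $f_1(0)$ by continuity.

The derivatives of $P_I$ are bounded, so $|(g_1\circ P_I)^{(d)}|\le Cc_*w^{\beta-d}$. It follows that on $G(I)$
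$$|f_1+g_1\circ H|+\ell\,|(f_1+g_1\circ H)'|\le Cc_*\big(w^{\beta-1}\ell^s+w^{\beta-d}\ell^d\big).$$
The last summand satisfies
$$w^{\beta-d}\ell^d\le w^{\beta-a}\ell^a\le Cw^{\beta-1}\ell^s,$$
because $\ell\le w$, $d\ge a$ and $\ell^{a-s}\le Cw^\beta\le Cw^{a-1}$.

Thus $f_1$ and its piecewise derivative are small, and $(f_1,g_1)\in\mathcal F_K$. The function $F_1$ vanishes beyond $w$ and satisfies the local bounds of Lemma 3 with $b=Cc_*w^{\beta-1}\ell^s$. Since $\|f_1\|_2\asymp w^\beta$, (6.3) again gives (6.13). Lemma 3 yields $R_n(m)\ge c(m\ell_2)^{2\beta}$.

For the last assertion of the theorem, note that the exponents $2(a-s)/(2a-1)$ and $2\beta/(2\beta+2s-1)$ both strictly exceed $1-s/a$. □

**Proof of Theorem 3: upper bounds.** Consider a stop-and-go design with $b\to\infty$. During a stop, $f(t_i)$ is constant and has no effect on the fitted increments. A stop occupies a fixed fraction of its cycle. For polynomials of bounded degree, the supremum over the cycle is therefore at most a constant times the root mean square over the stop.

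Each estimated increment consequently has bias at most $C(b/n)^\beta$ and variance at most $C/b$. Different cycles are independent. Throughout the $K$ cycles,
$$E\{\hat g(u)-g(u)\}^2\le C\{K^2(b/n)^{2\beta}+K/b\}.$$
The final piecewise polynomial fit is a linear map from $\mathbb R^N$ to $L_2$ of norm at most $CN^{-1/2}$. Without drift, its risk is at most $CN^{-2\alpha/(2\alpha+1)}$. Hence
$$R_n(0)\le C\{N^{-2\alpha/(2\alpha+1)}+K^2/N+K^{2-2\beta}(N/n)^{2\beta}\}. \tag{6.15}$$

For (ii), choose $\eta$ with $1+3\eta\le h$, and take $K\asymp n^{1/(2\beta)}$ and $b=\lfloor n/\{(1+2\eta)K\}\rfloor$. The cycles use at most $n$ observations, and $1/N\le h/n$. Then (6.15) gives the stated bound.

For (i), take $\eta=1$ and $N\asymp n^{\kappa(2\alpha+1)/(2\alpha)}$ with $N\le n/2$. Put
$$\delta=N^{-\alpha/(2\alpha+1)},\qquad K_*=N^{1/(4\alpha+2)}.$$
Then $\delta^2=K_*^2/N\asymp n^{-\kappa}$. Substitution of $\kappa$ gives
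$$\delta\asymp K_*^{-(\beta-1)_+}(N/n)^\beta\qquad\text{for }\beta\le2\alpha+1. \tag{6.16}$$
For $\beta>2\alpha+1$, the right side of (6.16) is at most $C\delta$. Use $K=1$ when $\beta\le1$ and $K\asymp K_*$ otherwise, with $N$ a multiple of $K$. Every term in (6.15) is then $O(\delta^2)$. □

**Proof of Theorem 3: lower bounds.** We begin with a standard observation.

(∗) Suppose that disjoint intervals of a common length at least $\frac12N^{-1/(2\alpha+1)}$ have total length at least $1/4$ and contain at most $N$ design points. Then $R_n(0)\ge cN^{-2\alpha/(2\alpha+1)}$.

To see this, divide them into equal subintervals of length of order $N^{-1/(2\alpha+1)}$. At least half of these contain at most $CN^{2\alpha/(2\alpha+1)}$ points each. Apply Assouad's lemma, with $g=0$, to smooth bumps of height $cN^{-\alpha/(2\alpha+1)}$ on those subintervals.

Taking $N=n$ in (∗) gives the lower bound $cn^{-2\alpha/(2\alpha+1)}$ for every design. For (i) we may thus assume that $\beta\le2\alpha+1$. Keep $N,\delta,K_*$ as above, and now put $K=\lfloor K_*\rfloor$ for all such $\beta$.

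Fix any ordered design. Divide $[0,1/2)$ into $K$ cells $[x_j,x_j+1/(2K))$. Call a cell *heavy* if it contains at least $N/K$ design points. If at least half the cells are not heavy, (∗) gives $R_n(0)\ge c\delta^2$.

Otherwise, define
$$f_1(t)=\frac{c_*\delta}{K}\sum_{j\text{ heavy}}\Phi\big(2K(t-x_j)\big).$$
This function is nondecreasing, vanishes at $0$, and lies between $c_*\delta/2$ and $c_*\delta$ on $[1/2,1]$. Also $|f_1'|\le Cc_*\delta$, and
$$[f_1]_\alpha\le Cc_*\delta K^{(\alpha-1)_+}\le Cc_*,$$
since $\delta=K_*^{-2\alpha}$.

Let $\varphi(u)=f_1(t_{\lceil nu\rceil})$ for $0<u\le1$, and $\varphi(u)=0$ for $u\le0$. Put $\ell=\lceil N/K\rceil/n$. Fewer than $N/K$ indices lie strictly between two indices that differ by at most $n\ell$. Hence no heavy cell lies strictly between the corresponding design points, and
$$0\le\varphi(u)-\varphi(u-\ell)\le2c_*\delta/K. \tag{6.17}$$

Let $\chi$ be a smooth probability density supported in $(0,1)$, and set
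$$g_1(u)=-\int\varphi(u-\ell v)\chi(v)\,dv .$$
Then $g_1(0)=0$ and $|g_1|\le c_*\delta$. The derivatives of $\chi$ integrate to zero, so (6.17) gives
$$|g_1^{(j)}|\le Cc_*\delta K^{-1}\ell^{-j},\qquad 1\le j\le\lceil\beta\rceil.$$
Interpolating these bounds and using (6.16), we obtain
$$[g_1]_\beta\le Cc_*\delta K^{(\beta-1)_+}(n/N)^\beta\le Cc_*.$$
When $\beta>1$, the same bound holds for $|g_1'|$ because $\ell\le1$. Thus $(f_1,g_1)\in\mathcal F_0$.

The $i$th coordinate of its mean vector lies between $0$ and $\varphi(u_i)-\varphi(u_i-\ell)$. By telescoping, these upper bounds sum to at most $n\ell c_*\delta$. By (6.17), the squared norm of the mean vector is at most
$$2c_*^2\delta^2n\ell/K\le C\delta^2N/K^2\le C.$$
Comparison with $(0,0)$ gives $R_n(0)\ge c\delta^2$, which proves (i).

For (ii), let $G$ be the piecewise linear function through the points $(u_i,t_i)$. It is $h$-Lipschitz. Apply Lemma 2 with $s=1$ and $s'=\beta$, and use the pair $(-\delta t,\delta G_\ell(u))$ with $\ell=n^{-1/(2\beta)}$ and $\delta=c_*\ell^{\beta-1}$. It belongs to $\mathcal F_0$, and its mean vector has norm at most $C\sqrt n\,\delta\ell\le C$. Hence $R_n(0)\ge cn^{-(\beta-1)/\beta}$.

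For (iii), the piecewise linear function $H$ through the points $(t_i,u_i)$ is $h$-Lipschitz and has $H(1)=1$, so $\|H\|_2\ge c$. The same argument applies to $(-\delta H_\ell(t),\delta u)$, with $\ell=n^{-1/(2\alpha)}$ and $\delta=c_*\ell^{\alpha-1}$. The drift in this pair is linear. □

**Proof of Theorem 4.** Put $w=(m^{2s}/n)^{1/(2\beta+2s-1)}$, which tends to zero, and define $g_1$ by (6.14). Divide $(0,w]$ into $m$ equal intervals $I$, and let $P_I$ be a Taylor polynomial of $H$ of degree $k$ on $G(I)$. Define $f_2=g_1\circ P_I$ on $G(I)$ and $f_2=c_*w^\beta$ on $(G(w),1]$.

On each piece, $[f_2]_\alpha\le Cc_*w^{\beta-\alpha}$ and $|f_2'|\le Cc_*w^{\beta-1}$. Since $\beta\ge\alpha$, we have $f_2\in\Lambda^\alpha(M,B,m)$. Also $(0,g_1)\in\mathcal F_0$.

The mean vectors of $(f_2,0)$ and $(0,g_1)$ differ in at most $nw$ coordinates, each by at most $Cw^{\beta-1}(w/m)^s$. Their squared distance is therefore at most
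$$Cnw^{2\beta+2s-1}m^{-2s}=C.$$
Since $\|f_2\|_2^2\asymp w^{2\beta}$, the two-point bound completes the proof. □
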